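# Optimal Noise Sensitivity and Kernel Design for Sampling Random Low-Pass Pulse Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much noise amplification is unavoidable when a pulse stream is observed through $N$ linear samples, if both the kernels and the estimator may be chosen freely. The signal consists of $J$ periods, each containing $L$ low-pass pulses of bandwidth $W$. The delays are uniformly distributed and common to all periods. The amplitudes are independent, with a bounded density and a bounded dynamic range. There are thus $K=L(J+1)$ parameters. White noise is added before sampling, and a set of kernels is judged by the largest ratio, over all noise levels, of the minimum mean-squared error to the noise variance. For fixed $L,J$ and large $W$, we prove that the best value of this ratio is $W(W^{2L/(N-L)}-1)$ up to constant factors, uniformly for $K+3\le N\le W$. The exponent counts the delays but not the amplitudes. At low rates, random kernels with a power-law spectrum attain the optimum. For fixed $N$, two standard designs lose a power of $W$: kernels minimizing the average Cramér–Rao bound and, for periodic signals, the low-pass kernels of the Karhunen–Loève transform.

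## I. Introduction

A signal described by a few parameters can often be recovered from a few measurements, however large its bandwidth. This is the premise of finite rate of innovation (FRI) sampling [2], whose basic example is a stream of known pulses with unknown delays and amplitudes. Once noise is present, the bandwidth matters again, and a low sampling rate is paid for in accuracy.

Ben-Haim, Michaeli and Eldar [1] studied this price for noise that enters before the sampler. They showed that the Cramér–Rao bound (CRB) for a $K$-parameter signal is $K$ times the noise variance when the whole waveform is observed. With a few Fourier samples, they found it to be larger by orders of magnitude. They also placed a prior on the signal and proved that the Karhunen–Loève transform (KLT) gives the best kernels for *linear* reconstruction, proposing these kernels for nonlinear algorithms as well. Finally, their numerical results suggested that parameters which select a subspace, such as delays, are more costly than coordinates within the subspace.

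This leaves a basic question. What is the smallest ratio of mean-squared error (MSE) to noise variance that $N$ kernels can guarantee, when neither the kernels nor the reconstruction are restricted? The CRB does not settle the matter, since it ignores confusion between distant signals. We answer the question up to constant factors for periodic and semi-periodic streams of low-pass pulses, with random delays and with amplitudes of bounded dynamic range. The answer holds from three samples above the number of parameters up to the order of the Nyquist rate.

Our criterion is the worst-case noise sensitivity of Wu and Verdú [4], except that one set of kernels must serve at all noise levels. For discrete i.i.d. sources, they found the measurement rate at which the sensitivity becomes finite. An exponent analogous to $L/(N-L)$ also appears in their upper bound on the Lipschitz constant of a decoder. For continuous delays or frequencies, random sampling is well understood once $N$ is at least logarithmic in $W$ [6], [7]. For one pulse or well-separated pulses, it then acts as a loss of about $W/N$ in signal-to-noise ratio, known as noise folding [5]. Kernels have also been optimized numerically [8], and threshold bounds are available for a given set of kernels [9]. To our knowledge, matching bounds over all kernels have not been given. The main new regime is $N\ll\log W$, where no near-isometry exists and the spectrum of the kernels becomes decisive.

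Section II describes the model and Section III summarizes the results. Section IV collects the tools. We prove the lower bound in Section V, construct kernels attaining it in Section VI, and compare them with standard designs in Section VII.

## II. Definitions

### A. Notation

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(t)=\exp(-2\pi\sqrt{-1}\,t)$. The Fourier coefficients of a function $f$ and a measure $\mu$ are $\tilde f_k=\int f(t)\chi(kt)\,dt$ and $\tilde\mu_k=\int\chi(kt)\,d\mu(t)$. Signals belong to the real Hilbert space $\mathcal H=L_2(\mathbb T)^J$, with norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$.

The letters $c,C$ denote positive constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. Unless stated otherwise, constants depend only on $L$, $J$, the numbers $h_\pm$ in P1, and the amplitude law in P2. In particular, they do not depend on $N$ or $W$. **Throughout, $W$ is an integer exceeding a sufficiently large constant.**

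### B. Setting

The signal $x=(x_1,\dots,x_J)\in\mathcal H$ is given by

$$x_j(t)=\sum_{\ell=1}^L a_\ell[j]\,h(t-t_\ell),\qquad j=1,\dots,J. \tag{1}$$

It has $K=L(J+1)$ parameters. For $J=1$, this is the periodic pulse stream of [1]. For $J>1$, it is the semi-periodic stream of [1], [3], with each period treated cyclically. We make two assumptions.

**P1)** The known real pulse $h$ is low-pass with bandwidth $W$. That is, for constants $h_\pm>0$,

$$h_-\mathbf 1_{\{|k|\le W\}}\le\sqrt W\,|\tilde h_k|\le h_+(1+|k|/W)^{-2L-1}.$$

**P2)** All parameters are independent, and the delays are uniform on $\mathbb T$. The amplitudes have a common bounded density, supported in $\{a_-\le|a|\le a_+\}$ with $a_->0$, and bounded below by a positive constant on some interval $I$.

Assumption P1 gives $\|h\|\asymp1$. It covers the filtered Dirac pulse of [1] and Gaussian pulses. Replacing $x$ by $-x$ if needed, we take $I\subset(0,\infty)$. We write $\mathfrak X$ for the set of all signals (1) with $a_-\le|a_\ell[j]|\le a_+$. No separation between the delays is assumed.

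Given kernels $S=(s_1,\dots,s_N)$ in $\mathcal H$, the samples are

$$y_n=\langle x+\sigma w,s_n\rangle,\qquad n=1,\dots,N,$$

where $w$ is standard white Gaussian noise, independent of $x$. The *noise sensitivity* of $S$ and its optimal value are

$$\zeta(S)=\sup_{\sigma>0}\ \inf_{\hat x}\frac{\mathbb E\|\hat x(\mathbf y)-x\|^2}{\sigma^2},\qquad \zeta_N^\star=\inf_S\zeta(S).$$

The expectation is over both the signal and the noise.

## III. Summary of Main Results

### A. The Optimal Sensitivity

Under P1 and P2, Theorems 1 and 2 together show that

$$\zeta_N^\star\asymp W\left(W^{2L/(N-L)}-1\right),\qquad K+3\le N\le W. \tag{2}$$

For fixed $N$, this is of order $W^{(N+L)/(N-L)}$, so every additional sample gains a power of the bandwidth. For $N\ge\log W$, it is of order $(W/N)\log W$, which is the noise-folding regime.

### B. Choosing the Sampling Kernels

For periodic signals and fixed $N\ge2L+3$, the designs compare as follows.

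| Kernels | Order of the sensitivity | $L=2$, $N=7$ |
|---|---|---|
| Lowest frequencies (the KLT for a decreasing pulse spectrum) | at least $W^{3L}$ | at least $W^{6}$ |
| Minimizers of the average CRB | at least $W^{N/(N-2L)}$ | at least $W^{7/3}$ |
| Power-law random kernels (optimal) | $W^{(N+L)/(N-L)}$ | $W^{9/5}$ |

### C. Delays and Amplitudes

The right side of (2) does not involve $J$. Once $N\ge K+3$, further amplitudes affect only the constants. This is a precise form, for optimal kernels and large bandwidth, of the rule of thumb in [1].

For example, [1] compares two models with $K=20$: a periodic one with $L=10$, and a semi-periodic one with $L=2$ and $J=9$. With $N=23$ samples, (2) gives the orders $W^{33/13}$ and $W^{25/21}$, respectively.

## IV. Mathematical Prerequisites: Measures with Few Atoms

A linear combination $u$ of signals (1) is the convolution of $h$ with a tuple of atomic measures $(\mu_1,\dots,\mu_J)$. We need estimates that remain valid when atoms collide. Put

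$$\|\mu\|_R^2=\frac1R\sum_{|k|\le R}|\tilde\mu_k|^2 .$$

The following lemma belongs to the theory of Turán's power sums [14]. Appendix A gives a direct proof.

**Lemma 1.** *Let $\mu$ be a real measure consisting of at most $n$ atoms, and let $R\ge8n$. The following hold with constants depending only on $n$.*

*(a) For all $k$, $\ |\tilde\mu_k|\le C(1+|k|/R)^{n-1}\|\mu\|_R$.*

*(b) Suppose the atoms lie in at most $n$ arcs, of length at most $2n/R$ and at mutual distance at least $1/R$. Fix a point $\tau_A$ in each arc $A$, and let $\mathbf m$ be the vector of moments*

$$m_{A,i}=\int_A\big(R(t-\tau_A)\big)^i\,d\mu(t),\qquad0\le i<n.$$

*Then $|\mathbf m|\asymp\|\mu\|_R$, and for $|k|\le R$,*

$$\Big|\tilde\mu_k-\sum_A m_{A,0}\,\chi(k\tau_A)\Big|\le C\frac{|k|}R|\mathbf m|. \tag{3}$$

Define the *$R$-clusters* of a set of points by joining neighbors at distance less than $1/R$. By (b), the signed mass of each $R$-cluster of atoms is at most $C\|\mu\|_R$ in absolute value. By (a) and P1, a signal with at most $2L$ atoms per period satisfies

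$$\|u\|^2\asymp\sum_j\|\mu_j\|_W^2. \tag{4}$$

The next lemma says that an accurate estimate of the signal localizes its delays.

**Lemma 2.** *There is a constant $\rho_0>0$ with the following property. For any $f\in\mathcal H$, consider the signals in $\mathfrak X$ with positive amplitudes that lie within distance $\rho_0$ of $f$. Their delay vectors are contained in $L^L$ cubes of side $4L/W$.*

*Proof.* Let $x,x'$ be two such signals, and form the $W$-clusters of their $2L$ delays. If some cluster contains a delay of $x$ and none of $x'$, then its mass in $x-x'$ is at least $a_-$. By (4), this forces $\|x-x'\|\ge c$, which is impossible when $2\rho_0<c$. Hence each delay of $x$ is within $2L/W$ of a delay of $x'$. Fixing $x'$ proves the claim. ∎

We call an estimate *successful* if $\|\hat x-x\|\le\rho_0$.

We also use the following published results. Here $\operatorname{gw}(U)=\mathbb E\sup_{u\in U}|\langle\mathbf g,u\rangle|$, with $\mathbf g$ a standard Gaussian vector.

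- **F1)** [15, Ch. 5], see also [16]. A semialgebraic set of dimension at most $K$, contained in a ball of radius $\rho$, can be covered by $C(\rho/\eta)^K$ balls of radius $\eta\le\rho$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials.
- **F2)** Dudley's inequality [17, Sec. 8.1]. For a centered Gaussian process with covering numbers $\mathcal N(\eta)$ in its canonical metric, $\sup_u|X_u-X_{u_0}|$ has root mean square at most $C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$.
- **F3)** The matrix deviation inequality [17, Sec. 9.1]. If $\Phi$ has $N$ independent standard Gaussian rows, then $\mathbb E\sup_{u\in U}\big||\Phi u|-\sqrt N|u|\big|\le C\operatorname{gw}(U)$.

## V. Lower Bound for Arbitrary Kernels

**Theorem 1.** *Assume P1, P2 and $L<N\le W$. Every set $S$ of $N$ kernels satisfies*

$$\zeta(S)\ge c\,W\left(W^{2L/(N-L)}-1\right).$$

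The bound has a geometric reading, in the spirit of Shannon's account of the threshold effect [10]. Scale the samples to unit size, so that the noise has size $\delta=\sigma\sqrt W$. There are about $W^L$ distinguishable delay patterns. For each of them, the amplitudes sweep out an $L$-dimensional patch, whose noisy neighborhood has volume about $\delta^{N-L}$. These neighborhoods must overlap once $W^L\delta^{N-L}\gg1$.

The difficulty is that arbitrary kernels can make the patches very thin, or give them widely different sizes. The next lemma finds a part of the prior on which the patches have comparable sizes. If this part has small probability $p$, then it is also confined to a thin region, which compensates. The proof is in Appendix B.

**Lemma 3.** *Let $L<N\le W$ and $\gamma=W^{-4L}$. Let $\mathbf v=\mathbf v_0+\gamma\boldsymbol\xi\in\mathbb R^N$, where $\mathbb E|\mathbf v_0|^2\le CN$ and $\boldsymbol\xi$ is an independent standard Gaussian vector. There exist $p\in[W^{-1/2},1]$, numbers $d,D>0$, and a symmetric convex set $\mathcal R$ such that:*

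1. *$d\le C\sqrt N\,p^{2L}$.*
2. *$\mathcal R$ contains the ball of radius $d$ and has volume at most $CD(Cd/\sqrt N)^{N-L}$.*
3. *With probability at least $cp^L$, $L$ independent copies of $\mathbf v$ all lie in $\mathcal R$ and span a parallelepiped of $L$-dimensional volume at least $cD$.*

*Proof of Theorem 1.* Only the span of the kernels matters, and enlarging it cannot increase $\zeta$. We may therefore assume that the kernels are orthonormal. After multiplication by $\sqrt W$, the data are

$$\sum_{\ell=1}^L\Gamma(t_\ell)\mathbf a_\ell+\delta\mathbf z,\qquad\delta=\sigma\sqrt W. \tag{5}$$

Here $\mathbf a_\ell=(a_\ell[j])_j$, the vector $\mathbf z$ is standard Gaussian, and $\Gamma(t)_{nj}=\sqrt W\langle h(\cdot-t),s_{n,j}\rangle$. Parseval's identity and P1 give

$$\int_{\mathbb T}|\Gamma(t)\mathbf b|^2dt\le CN|\mathbf b|^2 .$$

We next simplify the prior. Let $\mathbf a_\ell=\alpha_\ell\mathbf b_\ell$, with $\alpha_\ell$ uniform on $[1,\alpha_+]$ and $\mathbf b_\ell$ independent and uniform on a cube. Choose $\alpha_+\in(1,2]$ and the cube so that $\mathbf a_\ell\in I^J$. This law has a bounded density, so the original prior dominates a constant multiple of it. Thus, if under the new prior every estimator fails with probability at least $\pi$ at noise level $\delta$, then

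$$\zeta(S)\ge cW\pi/\delta^2. \tag{6}$$

*Case 1: $N\le c_*\log W$*, with $c_*$ a small constant chosen below. Put $\mathbf v_\ell=\Gamma(t_\ell)\mathbf b_\ell+\gamma\boldsymbol\xi_\ell$ and apply Lemma 3. Consider the perturbed data

$$\sum_\ell\alpha_\ell\mathbf v_\ell+\delta_0\mathbf z,\qquad\delta_0=C_1\frac d{\sqrt N}(pW)^{-L/(N-L)},$$

where $C_1$ is a large constant. Since $pW\ge W^{1/2}$, we have $\delta_0\sqrt N\le d$ provided $c_*$ is small enough in terms of $C_1$.

Let $G$ be the event in part 3 of the lemma, intersected with $\{|\mathbf z|\le2\sqrt N\}$. Then $\Pr(G)\ge cp^L$. We combine three observations.

- On $G$, the data lie in $(2L+2)\mathcal R$.
- Condition on values of all $(t_\ell,\mathbf b_\ell,\boldsymbol\xi_\ell)$ for which the event in part 3 holds. The component of the data in the span of the $\mathbf v_\ell$ then has density at most $C/D$. The orthogonal component is independent noise. So the data have conditional density at most $CD^{-1}\delta_0^{-(N-L)}$.
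- For each value of the data, Lemma 2 shows that success requires the delays to lie in a set of prior probability at most $CW^{-L}$.

Integrating over $(2L+2)\mathcal R$, we find that every estimator satisfies

$$\Pr(G\text{ and success})\le CW^{-L}\Big(\frac{Cd}{\delta_0\sqrt N}\Big)^{N-L}=C(C/C_1)^{N-L}p^L .$$

For large $C_1$, this is at most $\Pr(G)/2$. Hence every estimator fails with probability at least $cp^L$. The same holds at any larger noise level, since an estimator can add noise itself.

Take $\delta=\max\{\delta_0,W^{-2L}\}$. Removing the perturbation changes the joint law of signal and data by at most $C\gamma\sqrt N/\delta\le CW^{-3L/2}$ in total variation. This is negligible compared with $p^L\ge W^{-L/2}$, so (6) applies with $\pi=cp^L$. If $\delta=\delta_0$, part 1 of the lemma gives

$$p^L/\delta^2\ge c\,p^{L+2L/(N-L)-4L}\,W^{2L/(N-L)}\ge cW^{2L/(N-L)}.$$

Otherwise $p^L/\delta^2\ge W^{7L/2}\ge W^{2L/(N-L)}$. Either way the theorem follows.

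*Case 2: $N>c_*\log W$.* The mutual information between $x$ and (5) is at most $CN/\delta^2$. By Lemma 2, an estimate independent of $x$ succeeds with probability at most $CW^{-L}$. Fano's inequality therefore gives

$$\Pr(\text{success})\,\log(W^L/C)\le CN/\delta^2+\log2 .$$

If $\delta^2$ is a large multiple of $N/\log W$, the failure probability is at least $1/2$. By (6), $\zeta(S)\ge c(W/N)\log W$. In this range, $W^{2L/(N-L)}-1\le C(\log W)/N$, which completes the proof. ∎

The argument of Case 2 also applies to the unsampled waveform, for which the mutual information is at most $C/\sigma^2$. Its sensitivity is thus at least $c\log W$, the order of (2) at $N=W$.

## VI. Optimal Sampling Kernels

### A. Construction

To meet the lower bound, the samples must occupy little more space than the $L$-dimensional patches of Section V. The other $K-L$ directions must be attenuated as much as the target accuracy allows. Set

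$$\varepsilon=W^{-L/(N-L)},\qquad H=\frac L{L+1},\qquad B=W\varepsilon^{1/H}.$$

For $N\ge K+3$, we have $W^{2/(L+3)}\le B\le W$. We also record the identities

$$W^{-L}\varepsilon^L=\varepsilon^N,\qquad B^{-L}=\varepsilon^{N-2L-1}. \tag{7}$$

Let the components $s_{n,j}$ of the kernels be independent, centered, stationary real Gaussian trigonometric polynomials of degree $W$. Denote their power spectra by $P_j[k]$, $|k|\le W$, and let $C_*$ be a large constant. If $N\le C_*\log W$, take

$$P_1[k]=\frac{B^{2H}}{(B+|k|)^{1+2H}},\qquad P_j[k]=\frac{\varepsilon^2}W\quad(j\ge2). \tag{8}$$

If $N>C_*\log W$, take the flat spectra $P_j[k]=1/W$.

In (8), the first period serves as a pilot for the delays, and the others are sampled with reduced gain. Between the scales $1/W$ and $1/B$, the pilot kernels resemble fractional Brownian motion. This is a random version of Assouad's snowflake embedding [11].

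Let $\hat x_{\rm LS}$ minimize $\sum_n(y_n-\langle x',s_n\rangle)^2$ over $x'\in\mathfrak X$. This estimator does not use $\sigma$.

**Theorem 2.** *Assume P1, P2 and $K+3\le N\le W$. With probability at least $1/2$ over the kernels above,*

$$\mathbb E\|\hat x_{\rm LS}-x\|^2\le C\sigma^2\,W\left(W^{2L/(N-L)}-1\right)\quad\text{for all }\sigma>0 .$$

### B. Geometry of the Samples

Define the scaled sampling operator and its associated seminorm by

$$\Phi u=\sqrt W\big(\langle u,s_n\rangle\big)_{n=1}^N,\qquad q(u)^2=W\,\mathbb E\langle u,s_1\rangle^2 .$$

The rows of $\Phi$ are independent standard Gaussian functionals with respect to $q$. For a pulse stream, P1 gives $q(u)^2\asymp\sum_{j,k}P_j[k]\,|\tilde\mu_{j,k}|^2$.

For the rest of this subsection, we use the spectra (8). Since $0<H<1$,

$$\sum_kP_1[k]\le C,\qquad\sum_kP_1[k]\,(k/W)^2\le C\varepsilon^2. \tag{9}$$

Bounding $P_1[k]$ from below on $|k|\le R$ gives

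$$q(u)\ge c(B/R)^H\|\mu_1\|_R\quad(B\le R\le W),\qquad q(u)^2\ge c\varepsilon^2\sum_j\|\mu_j\|_W^2. \tag{10}$$

Since $\mathfrak X$ is bounded, (4) and (10) imply

$$\|x-x'\|\le C\varepsilon^{-1}\min\{q(x-x'),\varepsilon\},\qquad x,x'\in\mathfrak X. \tag{11}$$

Divide $\mathbb T$ into $W$ equal arcs, and divide each of the intervals $\pm[a_-,a_+]$ into $\lceil1/\varepsilon\rceil$ equal parts. A *cell* $\mathcal C\subset\mathfrak X$ is obtained by prescribing the arc of each $t_\ell$ and the part containing each $a_\ell[1]$. Within a cell, $\tilde\mu_{1,k}$ varies by at most $C(\varepsilon+|k|/W)$, and the other $\tilde\mu_{j,k}$ are bounded. By (8) and (9), each cell has $q$-diameter at most $C\varepsilon$. Put

$$r_{\mathcal C}(x)=\max\Big\{\varepsilon,\ \inf_{x'\in\mathcal C}q(x-x')\Big\}.$$

The following two lemmas are proved in Appendix C. The first says that few cells lie near a typical signal. The second bounds the chance that the kernels confuse a signal with a given cell.

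**Lemma 4.** *If $x$ is drawn from the prior, then $\mathbb E\sum_{\mathcal C}(\varepsilon/r_{\mathcal C}(x))^N\le C^N$.*

**Lemma 5.** *Fix $x\in\mathfrak X$, a cell $\mathcal C$, and $0<\lambda\le1$. The probability that some $x'\in\mathcal C\setminus\{x\}$ satisfies*

$$|\Phi(x'-x)|\le\lambda\sqrt N\min\{q(x'-x),\varepsilon\}$$

*is at most $C^N\lambda^{N-K}(\varepsilon/r_{\mathcal C}(x))^N$.*

### C. Performance of the Kernels

*Proof of Theorem 2.* Let $\mathbf e=\sigma\sqrt W(\langle w,s_n\rangle)_n$ and $u=\hat x_{\rm LS}-x$. The least-squares property gives

$$|\Phi u|^2\le2\langle\mathbf e,\Phi u\rangle. \tag{12}$$

*Case 1: $N\le C_*\log W$.* Define

$$\kappa(x,\Phi)=\inf_{x'\in\mathfrak X\setminus\{x\}}\frac{|\Phi(x'-x)|}{\sqrt N\min\{q(x'-x),\varepsilon\}} .$$

By Lemmas 4 and 5, $\Pr(\kappa<\lambda)\le C^N\lambda^{N-K}$, where both the signal and the kernels are random. The ratio $N/(N-K)$ is bounded and $N-K\ge3$. The probability is therefore at most $(C'\lambda)^3$ for $\lambda\le1/C'$, and so $\mathbb E\kappa^{-2}\le C$.

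By Markov's inequality, with probability at least $1/2$ the kernels satisfy both

$$\mathbb E_x\,\kappa^{-2}\le C\qquad\text{and}\qquad\sum_n\|s_n\|^2\le CN .$$

Neither condition involves $\sigma$. Fix such kernels. From (12) we have $|\Phi u|\le2|\mathbf e|$, and (11) then yields

$$\|u\|\le\frac{C|\mathbf e|}{\varepsilon\kappa\sqrt N}.$$

The vector $\mathbf e$ is independent of $x$, and $\mathbb E|\mathbf e|^2\le C\sigma^2WN$. Hence $\mathbb E\|u\|^2\le C\sigma^2W\varepsilon^{-2}$. Finally, $\varepsilon^{-2}\ge\exp(2L/C_*)$ in this case, so $\varepsilon^{-2}\le C(\varepsilon^{-2}-1)$, as required.

*Case 2: $N>C_*\log W$.* Here the usual near-isometry argument suffices. With flat spectra, $q^2\asymp\sum_j\|\mu_j\|_W^2$. Let $U_n$ be the set of signals with $q=1$ and at most $n$ atoms per period.

Prescribing the grid arcs that contain the atoms splits $U_{4L}$ into at most $W^{4LJ}$ sets. By Lemma 1(b) with $n=8L$, each is bi-Lipschitz equivalent to a bounded set in a space of bounded dimension. Thus the covering numbers of $U_{4L}$ are at most $(CW/\eta)^C$, and F2 gives $\operatorname{gw}(U_{4L})\le C\sqrt{\log W}$.

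If $C_*$ is large, F3 shows that with probability at least $3/4$, we have $|\Phi v|\asymp\sqrt N\,q(v)$ for all signals $v$ with at most $4L$ atoms per period. The Gram matrix of the kernels is $W^{-1}\mathbf G\mathbf G^T$, with $\mathbf G$ standard Gaussian of size $N\times J(2W+1)$. As $N\le W$, its norm is at most $C$ with probability at least $3/4$.

Fix kernels with both properties. By (4) and (12),

$$\|u\|\le\frac CN\sup_{v\in U_{2L}}\langle\mathbf e,\Phi v\rangle .$$

The increments of this Gaussian process have standard deviation at most $C\sigma\sqrt{WN}\,q(v-v')$. Hence F2 gives $\mathbb E\|u\|^2\le C\sigma^2(W/N)\log W$. It remains to note that $W^{2L/(N-L)}-1\ge2L(\log W)/N$. ∎

## VII. Application: Two Standard Design Criteria

### A. Karhunen–Loève Kernels

For periodic streams with zero-mean amplitudes, the KLT measures the $N$ largest Fourier coefficients of the pulse [1]. If the pulse spectrum decreases with frequency, these are the lowest frequencies.

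**Theorem 3.** *Assume P1, P2 and $J=1$. If the kernels are trigonometric polynomials of degree at most $R$, where $1\le R\le W$, then*

$$\zeta(S)\ge c\max_{1\le n\le L}\frac{W^{3n}}{R^{4n-1}} .$$

The proof uses moment matching, as in the worst-case theory of super-resolution [12], [13]. Clusters of pulses are rare under our prior, but not rare enough to be harmless.

*Proof.* Reveal all but $n$ of the pulses to the estimator. For each of the $W$ grid arcs, with left endpoint $\tau$, put $\theta_\ell=W(t_\ell-\tau)$ and $m_i=\sum_{\ell\le n}a_\ell\theta_\ell^i$ for $0\le i<2n$.

The Jacobian of the map $(\mathbf a,\boldsymbol\theta)\mapsto\mathbf m$ is a confluent Vandermonde determinant times $\prod_\ell a_\ell$. It is nonzero at any point with distinct $\theta_\ell\in(0,1)$ and amplitudes in the interior of $I$. So, for each arc, the prior dominates $cW^{-n}$ times the uniform law on a fixed cube in the coordinates $\mathbf m$. These $W$ disjoint pieces have total mass $cW^{1-n}$.

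Pair the two halves of each cube by shifting $m_{2n-1}$ through half the side length. By Lemma 1(b) and (4), paired signals are at distance at least $c$. Their lower moments agree, so Taylor's formula gives $|\tilde\mu_k-\tilde\mu'_k|\le C(|k|/W)^{2n-1}$. The part of their difference at frequencies $|k|\le R$ thus has energy at most $C(R/W)^{4n-1}$.

At $\sigma^2=(R/W)^{4n-1}$, the data distributions of paired signals have bounded Kullback–Leibler divergence. Every estimator then has average squared error at least $c$ on each pair. The MSE is at least $cW^{1-n}$, and division by $\sigma^2$ gives the result. ∎

### B. Kernels Minimizing the CRB

Let $X_\theta$ be the derivative of the signal with respect to its parameters, and let $\Pi_S$ be the orthogonal projector onto the span of the kernels. The sampled CRB of [1], divided by $\sigma^2$, is

$$\operatorname{crb}(\theta,S)=\operatorname{Tr}\big[X_\theta^*X_\theta\,(X_\theta^*\Pi_SX_\theta)^{-1}\big].$$

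We take it to be infinite when the inverse does not exist.

**Theorem 4.** *Assume P1 and P2, fix $N\ge K+3$ and $\Lambda>0$, and allow the constants to depend on $N$ and $\Lambda$. If $\mathbb E\operatorname{crb}(\theta,S)\le\Lambda W$, then*

$$\zeta(S)\ge c\,W^{1+2L/(N-K)} .$$

*For large enough $\Lambda$, Gaussian kernels with flat spectra satisfy the hypothesis with probability at least $1/2$. Consequently, the bound applies to all kernels that minimize the average CRB to within a fixed factor.*

A small CRB forces the patches of Section V to extend in all $K$ directions, so they collide at a lower noise level.

*Proof.* Take the kernels orthonormal, and use the coordinates $\theta=(\mathbf a,Wt_1,\dots,Wt_L)$. By domination, we may use the uniform prior on $\Theta=I^{LJ}\times[0,W)^L$, under which the average of $\operatorname{crb}$ is at most $CW$. Write the data (5) as $\mathbf F(\theta)+\delta\mathbf z$.

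When the delays are $2/W$-separated, Lemma 1(b) applied to difference quotients gives $\|X_\theta\mathbf u\|\ge c|\mathbf u|$. If in addition $\operatorname{crb}\le CW$, then $|\mathbf F'(\theta)\mathbf u|\ge c|\mathbf u|$.

By P1, the function $s\mapsto\Gamma(s/W)$ and its first three derivatives have bounded mean square. Apply Sobolev's inequality on intervals of length two, followed by Markov's inequality. We find that at least half of $\Theta$ consists of points $\theta$ with two properties:

- the smallest singular value of $\mathbf F'(\theta)$ is at least $c$;
- $\mathbf F$ and its first two derivatives are bounded by $C$ within distance one of $\theta$.

Divide $\Theta$ into congruent boxes of small constant size, and call a box *good* if it contains such a point. On a good box, the projection of $\mathbf F$ onto the range of $\mathbf F'(\theta)$ is bi-Lipschitz. Given the box, the data therefore have density at most $C\delta^{-(N-K)}$. For $\delta\le1$, they lie in a fixed ball with conditional probability at least $3/4$.

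Each box has probability at most $CW^{-L}$, and by Lemma 2 a given estimate can succeed in at most $C$ boxes. The probability of a good box, data in the ball, and success is thus at most $CW^{-L}\delta^{-(N-K)}$. This is below $1/8$ when $\delta$ is a large multiple of $W^{-L/(N-K)}$. Failure then has probability at least $1/4$, and (6) proves the bound.

For the last assertions, take flat Gaussian kernels, and let $E$ be an orthonormal basis of the range of $X_\theta$. Then

$$\operatorname{crb}\le W\Big(\sum_n\|s_n\|^2\Big)\operatorname{Tr}\big[((\Phi E)^T\Phi E)^{-1}\big].$$

Passing to the limit in (4) shows that the independent Gaussian rows of $\Phi E$ have covariance at least $c\mathbf I_K$. By the inverse Wishart formula, the trace has mean at most $CK/(N-K-1)$. Two applications of Markov's inequality finish the proof. ∎

## VIII. Conclusion

For random streams of low-pass pulses with bounded dynamic range, we determined the optimal noise sensitivity up to constants for all $K+3\le N\le W$. Its exponent depends only on the numbers of samples and delays. At low rates, low-pass kernels resolve fine detail too weakly, while kernels with minimal CRB bring distant signals too close together. The spectra (8) balance these two effects.

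Several cases remain open. The lower bound holds for $N=K,K+1,K+2$, but we have not matched it there. Our assumptions exclude band-pass pulses and amplitudes arbitrarily close to zero, and we have not tracked how the constants depend on $L$ and $J$. Finally, our estimator solves a global nonconvex problem, and it would be useful to attain (2) with a fast algorithm.

## Appendix A: Proof of Lemma 1

(a) Add atoms of mass zero so that there are exactly $n$, at points $t_\ell$. By conjugate symmetry, we may take $k\ge0$. For an integer $d$, the sequence $i\mapsto\tilde\mu_{k+id}$ obeys the linear recurrence with characteristic polynomial $\prod_\ell(z-\chi(dt_\ell))$. This polynomial is monic with bounded coefficients, so

$$|\tilde\mu_k|^2\le C\sum_{i=1}^n|\tilde\mu_{k-id}|^2 .$$

For $k\le R$, averaging over $1\le d\le R/n$ gives $|\tilde\mu_k|\le C\|\mu\|_R$.

For $k>R$, write $k=k_0+rd$, with $d=\lfloor R/n\rfloor$ and $0\le k_0<d$. The divided differences of $z^r$ of order $i$, at nodes on the unit circle, are at most $\binom ri$ in modulus. So the Newton polynomial interpolating $z^r$ at the nodes $\chi(dt_\ell)$ has degree less than $n$ and coefficients at most $Cr^{n-1}$. It expresses $\tilde\mu_k$ as a combination of the values $\tilde\mu_{k_0+id}$, $0\le i<n$, which we have already bounded. Since $r\le2nk/R$, part (a) follows.

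(b) Choose a smooth function $\varphi$ that equals $s^i$ on $R(A-\tau_A)$, vanishes at distance one or more from this interval, and has derivatives up to order $n+1$ bounded by $C$. Then $m_{A,i}=\int\varphi(R(t-\tau_A))\,d\mu$. The Fourier coefficients of the integrand are at most $CR^{-1}(1+|k|/R)^{-n-1}$. Part (a) therefore gives $|\mathbf m|\le C\|\mu\|_R$.

For $|k|\le R$, the function $s\mapsto\chi(ks/R)-1$ and its first $n-1$ derivatives are at most $C|k|/R$ on $[-2n,2n]$. Its interpolating polynomial at the rescaled atoms in $A$ thus has coefficients at most $C|k|/R$. Integrating this polynomial against $\mu$ on each arc proves (3), which in turn implies $\|\mu\|_R\le C|\mathbf m|$. ∎

## Appendix B: Proof of Lemma 3

Write $V(\mathbf u)$ for the volume spanned by an $L$-tuple $\mathbf u=(u_1,\dots,u_L)$. For a set $T$, let $D(T)$ be the supremum of $V$ over tuples from $T$.

*Step 1: A maximal-volume estimate* (compare [18]). Suppose $V(\mathbf u)>0$. Let $d_i$ be the distance from $u_i$ to the span of the other vectors, and put $d(\mathbf u)=\min_id_i$. Let $Q(\mathbf u)$ be the set of vectors $v$ such that replacing any one $u_i$ by $v$ gives volume at most $2V(\mathbf u)$.

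Write $v=\sum_i\beta_iu_i+v^\perp$, with $v^\perp$ orthogonal to the tuple. The $i$th replacement has volume $V(\mathbf u)(\beta_i^2+|v^\perp|^2/d_i^2)^{1/2}$. Hence

$$Q(\mathbf u)\subset\mathcal R(\mathbf u):=\{v:\ \max_i|\beta_i|\le2,\ |v^\perp|\le2d(\mathbf u)\}.$$

Any $i$ of the vectors in $\mathbf u$ span volume at most $V(\mathbf u)/d(\mathbf u)^{L-i}$. Taking $i=0$ gives the first inequality below. Expanding the exterior product of $L$ vectors from $\mathcal R(\mathbf u)$ gives the second:

$$d(\mathbf u)^L\le V(\mathbf u),\qquad D(Q(\mathbf u))\le(2L+2)^LV(\mathbf u). \tag{13}$$

*Step 2: Choice of a set.* Let $\nu$ be the law of $\mathbf v$, and put $b=10L+1$. For bounded Borel sets of positive measure, define

$$\Psi(T)=\nu(T)^b/D(T)^{1/L}.$$

Because of the Gaussian perturbation, a slab of half-width $\gamma\nu(T)$ has measure less than $\nu(T)$. We can therefore pick $L$ points of $T$, each at distance at least $\gamma\nu(T)$ from the span of its predecessors. Thus $\Psi(T)\le\nu(T)^{10L}/\gamma$, and $\sup\Psi$ is finite. A ball of radius $C\sqrt N$ has measure at least $1/2$, so $\sup\Psi\ge c/\sqrt N$.

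Choose $T$ with $\Psi(T)\ge\frac12\sup\Psi$, and set $p=\nu(T)$ and $D=D(T)$. Then

$$D^{1/L}\le C\sqrt N\,p^b,\qquad p^{10L}\ge c\gamma/\sqrt N\ge cW^{-4L-1/2}.$$

The second inequality gives $p\ge W^{-1/2}$ for large $W$.

Choose a tuple $\mathbf u^*$ from $T$ with $V(\mathbf u^*)\ge D/2$, and set $d=d(\mathbf u^*)$ and $\mathcal R=\mathcal R(\mathbf u^*)$. Then $T\subset Q(\mathbf u^*)\subset\mathcal R$. Part 1 follows from (13), since $d\le D^{1/L}$.

For part 2, the inequality $|\beta_i|\le|v|/d_i$ shows that $\mathcal R$ contains the ball of radius $d$. Moreover, $\mathcal R$ is the product of a parallelepiped of volume at most $4^LD$ and a ball of radius $2d$ in dimension $N-L\ge N/(L+1)$. This gives the volume bound.

*Step 3: Many tuples have large volume.* Let $\nu_T$ be $\nu$ conditioned on $T$. Suppose $0<V(\mathbf u)<\eta D$. Comparing $\Psi(T\cap Q(\mathbf u))$ with $\Psi(T)$ and using (13), we obtain

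$$\nu_T(Q(\mathbf u))^b\le2(2L+2)\eta^{1/L}.$$

For a small enough constant $\eta$, this gives $\nu_T(Q(\mathbf u))\le1/2$.

Draw $n$ independent points from $\nu_T$. Almost surely, all their $L$-subsets have positive volume. Some subset $\mathbf u$ has maximal volume, and the other $n-L$ points then lie in $Q(\mathbf u)$. A union bound over the subsets yields

$$1\le\binom nL\Big(\nu_T^{\otimes L}\{V\ge\eta D\}+2^{-(n-L)}\Big).$$

Choose a constant $n$ with $\binom nL2^{-(n-L)}\le1/2$. Then $\nu_T^{\otimes L}\{V\ge\eta D\}\ge c$. Multiplying by $p^L$ proves part 3. ∎

## Appendix C: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $x'$ be independent of $x$, with parameters uniform over the parameter set of $\mathfrak X$. We first show that, for a small constant $c_0$,

$$\Pr\{q(x-x')\le r\}\le Cr^{2L+1}\varepsilon^{N-2L-1},\qquad\varepsilon\le r\le c_0. \tag{14}$$

List the $2L$ atoms of the first period of $x-x'$ in cyclic order, with the largest gap last. Let $\Delta_i$ be the gap following atom $i$, and let $M_i$ be the total signed mass of the first $i$ atoms. Put $\psi(\Delta)=\min\{1,B\Delta\}^H$. We claim that $q(x-x')\le r$ implies

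$$|M_i|\,\psi(\Delta_i)\le Cr,\qquad i=1,\dots,2L. \tag{15}$$

If $\Delta_i<1/W$, this holds because $\psi(\Delta_i)\le\varepsilon\le r$ and $M_i$ is bounded. Otherwise, take $R=\max\{B,1/\Delta_i\}$. The first $i$ atoms are a union of $R$-clusters, so Lemma 1(b) and (10) give $|M_i|\le Cr(R/B)^H$. This proves (15).

Since $\Delta_{2L}\ge1/(2L)\ge1/B$, we have $|M_{2L}|\le Cr<a_-/2$. On the other hand, $|M_{2i}-M_{2i-1}|\ge a_-$ for each $i\le L$. We can therefore select $L$ indices $i<2L$ with $|M_i|\ge a_-/2$. By (15), the variables are constrained as follows.

- At each of the $L$ selected indices, $\Delta_i\le Cr^{1/H}/B$.
- At each of the other $L-1$ indices below $2L$, the pair $(M_i,\Delta_i)$ lies in a set of area at most $Cr\int_0^1d\Delta/\psi(\Delta)\le Cr$. Here we use $H<1$.
- At the last index, $|M_{2L}|\le Cr$.

The vector $(M_1,\dots,M_{2L},\Delta_1,\dots,\Delta_{2L-1})$ has bounded density and bounded support. Summing over the possible selections bounds the probability by $C(r^{1/H}/B)^Lr^L$. By (7), this is (14).

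Also by (7), the parameters of $x'$ fall in any given cell with probability at least $c\varepsilon^N$. On that event, $\max\{q(x-x'),\varepsilon\}\le Cr_{\mathcal C}(x)$. Hence

$$\mathbb E\sum_{\mathcal C}(\varepsilon/r_{\mathcal C}(x))^N\le C^N\,\mathbb E\big[\max\{q(x-x'),\varepsilon\}^{-N}\big].$$

Split the last expectation at the radii $2^i\varepsilon\le c_0$. By (14), it is at most

$$(2/c_0)^N+C\,2^N\sum_{i\ge0}2^{-i(N-2L-1)}\le C^N .\qquad∎$$

*Proof of Lemma 5.* Write $r=r_{\mathcal C}(x)$, and consider the set of directions

$$U=\{(x'-x)/q(x'-x):\ x'\in\mathcal C\setminus\{x\}\}.$$

We will use the following inequality, which is valid in any norm:

$$\left\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\right\|\le\frac{2\|u-u'\|}{\|u\|}. \tag{16}$$

*Step 1: Covering $U$.* Merge the $L$ arcs of $\mathcal C$ and the $L$ delays of $x$ into arcs at mutual distance at least $1/W$. Lemma 1(b) applies to these arcs with $n=3L$ and $R=W$. For a signal $u$ with atoms in the arcs, let $\mathbf m(u)$ collect the moments of all periods. Define a Euclidean norm by

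$$|\mathbf m|_*^2=\sum_kP_1[k]\Big|\sum_Am^{(1)}_{A,0}\,\chi(k\tau_A)\Big|^2+\varepsilon^2|\mathbf m|^2,$$

where the superscript refers to the first period.

Suppose $u$ has at most $3L$ atoms per period. By (3), (8) and (9), the quantity $(\sum_{j,k}P_j[k]|\tilde\mu_{j,k}|^2)^{1/2}$ differs from the square root of the first term by at most $C\varepsilon|\mathbf m|$. By (10), $\varepsilon|\mathbf m|\le Cq(u)$. It follows that $q(u)\asymp|\mathbf m(u)|_*$.

This applies to every linear combination of $x$ and two elements of $\mathcal C$. Using (16) in both norms, we see that $U$ is bi-Lipschitz equivalent to the set of vectors $\mathbf m(x'-x)/|\mathbf m(x'-x)|_*$.

The moments are polynomials of degree at most $3L$ in the $K$ parameters of $x'$. The last set is therefore semialgebraic of dimension at most $K$, and by quantifier elimination its description has bounded complexity. A linear change of coordinates turns $|\cdot|_*$ into the standard norm without changing this complexity. By F1, every subset of $U$ of $q$-diameter at most $\rho$ can be covered by $C(\rho/\eta)^K$ subsets of $q$-diameter at most $\eta$, for any $\eta\le\rho$.

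*Step 2: One covering set.* Let $U'\subset U$ have $q$-diameter at most $\eta\le1$, and fix $u_0\in U'$. Write each $u\in U'$ as $\alpha u_0+u^\perp$, orthogonally with respect to $q$. Then $\alpha\ge1/2$ and $q(u^\perp)\le\eta$.

The variable $Z=\sup_{u\in U'}|\Phi u^\perp|$ is independent of $\Phi u_0$. By Step 1 and F2, the set of vectors $u^\perp$ has $\operatorname{gw}\le C\eta$. Hence F3 gives $\mathbb EZ\le C\eta\sqrt N$. Since $Z$ is an $\eta$-Lipschitz function of a standard Gaussian matrix, Gaussian concentration gives $(\mathbb EZ^N)^{1/N}\le C\eta\sqrt N$.

If $|\Phi u|\le\eta\sqrt N$ for some $u\in U'$, then $|\Phi u_0|\le2(\eta\sqrt N+Z)$. A standard Gaussian vector in $\mathbb R^N$ has norm at most $s$ with probability at most $(Cs/\sqrt N)^N$. Conditioning on $Z$, we obtain

$$\Pr\{|\Phi u|\le\eta\sqrt N\text{ for some }u\in U'\}\le(C\eta)^N. \tag{17}$$

*Step 3: Union bound.* Put $\eta=\lambda\varepsilon/r$. Since $\min\{q,\varepsilon\}/q=\varepsilon/\max\{q,\varepsilon\}$, the event in the lemma implies that $|\Phi u|\le\eta\sqrt N$ for some $u\in U$. By (16) and the bound on the diameter of a cell, $U$ has $q$-diameter at most $C\varepsilon/r$. Step 1 thus covers $U$ by $C\lambda^{-K}$ sets of diameter at most $\eta$. Summing (17) over these sets proves the lemma. ∎

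## References

[1] Z. Ben-Haim, T. Michaeli, and Y. C. Eldar, "Performance bounds and design criteria for estimating finite rate of innovation signals," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, 2012; arXiv:1009.2221.

[2] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, no. 6, 2002.

[3] K. Gedalyahu and Y. C. Eldar, "Time-delay estimation from low-rate samples: A union of subspaces approach," *IEEE Trans. Signal Process.*, vol. 58, no. 6, 2010.

[4] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012; arXiv:1111.6822.

[5] E. Arias-Castro and Y. C. Eldar, "Noise folding in compressed sensing," *IEEE Signal Process. Lett.*, vol. 18, no. 8, 2011.

[6] D. Ramasamy, S. Venkateswaran, and U. Madhow, "Compressive parameter estimation in AWGN," arXiv:1304.7539.

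[7] A. Eftekhari, J. Romberg, and M. B. Wakin, "Matched filtering from limited frequency samples," arXiv:1101.2713.

[8] Y. Gu and N. A. Goodman, "Information-theoretic compressive sensing kernel optimization and Bayesian Cramér–Rao bound for time delay estimation," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[9] Z. Zhang et al., "Ziv–Zakai bound for compressive time delay estimation," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[10] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, no. 1, 1949.

[11] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[12] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385.

[13] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," *Inf. Inference*, vol. 10, 2021.

[14] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

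[15] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834. Springer, 2004.

[16] Y. Zhang and J. Kileel, "Covering number of real algebraic varieties and beyond: Improved bounds and applications," arXiv:2311.05116.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[18] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.
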